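# THE WORST CASE CONDITIONING OF OPTIMALLY ORDERED INCOMPLETE FACTORIZATIONS WITHOUT FILL-IN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a positive definite Stieltjes matrix whose graph grows at most like a $d$-dimensional mesh, $d\ge2$, and let $\mu$ be its smallest eigenvalue after diagonal scaling. On model problems, modified incomplete factorizations give a condition number of order $\mu^{-1/2}$. For arbitrary coefficients, and with the best choice of ordering, diagonal and retained entries, the worst case for factorizations without fill-in is shown to be $\mu^{-d/(d+1)+o(1)}$. Under an isotropy condition, which cell-centred scalar diffusion schemes satisfy at any contrast, the upper bound is reached by ordinary MIC(0) with an automatic ordering and automatic perturbations. The lower bound already holds for these schemes. In two and three dimensions, M-matrix factors with fill-in of bounded range do not restore the exponent $1/2$.

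**Key words.** Preconditioning, modified incomplete factorization, ordering, discontinuous coefficients

## 1. Introduction

Let the system $Au=b$, with $A$ a positive definite Stieltjes matrix, be solved by conjugate gradients with a preconditioner $B$. The standard bound on the number of iterations is proportional to the square root of

$$\kappa(B^{-1}A)=\nu_{\max}/\nu_{\min},\tag{1.1}$$

the ratio of the extreme eigenvalues of $B^{-1}A$. For $B=D=diag(A)$, this ratio lies between $1/\mu$ and $2/\mu$, where $\mu=\lambda_{\min}(D^{-1}A)$. Modified incomplete factorizations owe their reputation to the square root law

$$\kappa(B^{-1}A)=O(\mu^{-1/2}),\tag{1.2}$$

which for discrete elliptic problems means $O(h^{-1})$ in place of $O(h^{-2})$, without any fill-in [4, 9, 10].

The proofs of (1.2) require the ordering to fit the coefficients. In the algebraic theory of Notay [13], the couplings of a node with its precursors and with its successors must be nearly balanced. His experiments show that three of his four strategies deteriorate when coefficient jumps violate their balance conditions. He leaves open whether a suitable ordering can be found automatically, and even whether one exists.

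Other analyses concern S/P consistent orderings [5], offdiagonal perturbations [6], or local estimates for a given ordering [11]. Spanning tree preconditioners [7, 14] have bounds that are independent of the coefficients but grow with the order of $A$. A bounded condition number is attainable if fill-in may connect distant nodes [12].

We determine what can be guaranteed without fill-in when the ordering is free and the coefficients are arbitrary. For graphs with at most $d$-dimensional growth, the results are as follows.

1. Under an isotropy condition that allows arbitrary jumps, an automatic ordering and perturbation strategy for MIC(0) gives $\kappa\le\mu^{-d/(d+1)-o(1)}$. Without that condition, the same bound holds if entries of $A$ may be discarded (Theorems 1 and 2, Corollary 1).
2. For some scalar diffusion coefficients, every factorization without fill-in has $\kappa\ge c\,\mu^{-d/(d+1)}/\ln(1/\mu)$, whatever its ordering and its diagonal (Theorem 3).
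3. For M-matrix factors with fill-in of bounded range, the worst case exponent is still at least $3/5$ for $d=2$ and $2/3$ for $d=3$ (Theorem 4).

The examples have $\mu$ of the usual order $h^2$. Without fill-in, $h^{-1}$ must therefore be replaced by $h^{-4/3}$ in two dimensions and by $h^{-3/2}$ in three, up to factors $h^{o(1)}$. An ordering that yields (1.2) need not exist, but a fixed power of the condition number can always be gained.

**General terminology and notation.** Vectors are real and $e=(1,\dots,1)^t$. We write $M[v]=v^tMv$, and $M\preceq N$ if $N-M$ is nonnegative definite; $\le$ is componentwise. The $p$th smallest eigenvalues of $D^{-1}A$ and $B^{-1}A$ are $\mu_p$ and $\nu_p$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and, where relevant, on the parameters $\Delta,\gamma,R$ introduced below. Finally,

$$\psi(m)=\exp\sqrt{\ln m\,\ln\ln m}=m^{o(1)}\qquad(m\ge16).$$

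## 2. Incomplete factorizations of a Stieltjes matrix

Throughout, $A$ is symmetric positive definite of order $n$, with $w_{ij}=-a_{ij}\ge0$ for $i\ne j$. We assume $Ae\ge0$. This can always be arranged by a symmetric diagonal scaling, which changes neither the graph nor the $\mu_p$. Then $A=L+G$, where $G$ is diagonal with $Ge=Ae$, and

$$L[v]=\sum_{i<j}w_{ij}(v_i-v_j)^2 .$$

After a reordering of the unknowns, we consider

$$B=(P-F^t)P^{-1}(P-F),\tag{2.1}$$

where $P$ is diagonal with entries $p_i>0$ and $F=(f_{ij})\ge0$ is strictly upper triangular. A node $j$ is a *successor* of $i$ if $f_{ij}>0$. We distinguish three classes, in decreasing order of generality.

- The factorization has *range $R$* if $f_{ij}=0$ whenever $i$ and $j$ are at distance greater than $R$ in the graph of $A$. This covers the factorizations of [13] with a bounded level of fill-in.
- It is *without fill-in* if $f_{ij}\in\{0,w_{ij}\}$ for all $i<j$, with $P$ arbitrary. This covers generalized SSOR, and hence all strategies of [13] with $\beta=0$, for every test vector.
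- It is *MIC(0)* with perturbations $\Lambda=(\lambda_i\delta_{ij})\ge0$ if $f_{ij}=w_{ij}$ for all $i<j$ and $Be=Ae+\Lambda De$.

For MIC(0), let $\sigma_i=\sum_{j>i}w_{ij}$. The pivots are computed from

$$p_i=\sigma_i+s_i,\qquad s_i=(Ae)_i+\lambda_ia_{ii}+\sum_{j<i,\ w_{ji}>0}w_{ji}s_j/p_j .\tag{2.2}$$

A zero pivot would give a zero row in $P-F$. In that case, read $P^{-1}$ as the pseudoinverse. The matrix $B$ is then singular, so any bound $A\preceq CB$ excludes this case.

When $\sigma_i>0$, put $\bar v_i=\sigma_i^{-1}\sum_{j>i}w_{ij}v_j$, and define

$$Q[v]=\sum_{\sigma_i>0}\sigma_i(v_i-\bar v_i)^2 .\tag{2.3}$$

The usual expression for the discarded fill-in separates the role of the ordering from that of the perturbations.

**LEMMA 1.** *In any ordering, MIC(0) satisfies $Q+G+\Lambda D\preceq B\preceq A+\Lambda D$.*

*Proof.* The matrix $A+\Lambda D-B$ has zero row sums, and its offdiagonal entries are those of $-F^tP^{-1}F$. Hence

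$$(A+\Lambda D-B)[v]=\sum_{\sigma_i>0}\frac1{p_i}\sum_{i<j<l}w_{ij}w_{il}(v_j-v_l)^2\ \ge0 .$$

Replacing $p_i$ by $\sigma_i\le p_i$ can only increase this sum. By Lagrange's identity, the sum then equals $L[v]-Q[v]$. □

## 3. Graph notation and two graph lemmas

The edges of the graph of $A$ are the pairs with $w_{ij}>0$. Let $\omega_i=\max_{j\ne i}w_{ij}$. We use two assumptions.

**(H1)** Every ball of radius $r\ge1$ in the graph has at most $\Delta r^d$ nodes, where $\Delta$ and $d\ge2$ are integers.

**(H2)** Every edge satisfies $w_{ij}\ge\gamma\min(\omega_i,\omega_j)$, where $0<\gamma\le1$.

Assumption (H1) holds for local discretizations on quasi-uniform meshes in $\mathbb R^d$, structured or not. It bounds the degrees by $\Delta$.

Assumption (H2) is the isotropy condition. Consider the *cell-centred scheme* for $-\nabla\cdot\alpha\nabla u$ on a uniform grid with arbitrary cell values $\alpha_i>0$. Two cells sharing a face are coupled by

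$$w_{ij}=\frac{2\alpha_i\alpha_j}{\alpha_i+\alpha_j},\qquad\text{so that}\qquad\min(\alpha_i,\alpha_j)\le w_{ij}\le2\min(\alpha_i,\alpha_j).\tag{3.1}$$

Each Dirichlet face of cell $i$ adds $2\alpha_i$ to $(Ae)_i$. Thus $a_{ii}\le4d\alpha_i$, and (H2) holds with $\gamma=1/2$ for every coefficient $\alpha$.

For a set $\mathcal E$ of edges, define the diagonal matrix $D_{\mathcal E}$ by

$$D_{\mathcal E}[v]=\sum_{(i,j)\in\mathcal E}w_{ij}(v_i^2+v_j^2).$$

The first lemma combines ball growing [3] with the level set argument of Cheeger's inequality. It controls the cut edges as a quadratic form, which a bound on their total weight would not do.

**LEMMA 2.** *Assume (H1) and let $k\ge16$. The nodes can be partitioned into pieces of at most $C(k\ln k)^d$ nodes such that the set $\mathcal E_0$ of edges joining different pieces satisfies*

$$D_{\mathcal E_0}\preceq5k\,L+6k^{-1}D.\tag{3.2}$$

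*Proof.* We remove the pieces one at a time. Let $V$ be the set of remaining nodes. Write $w(S,S')$ for the total weight of the edges between $S$ and $S'$, and set

$$vol(S)=\sum_{i\in S}a_{ii},\qquad\Phi(S)=w(S,V\setminus S)-k^{-1}vol(S)\qquad(S\subset V).$$

Choose $o\in V$ with the largest diagonal entry. Let $S_r$ be the ball of radius $r$ about $o$ in the graph induced on $V$. Since $Ae\ge0$, the inequality $\Phi(S_r)\ge0$ implies $vol(S_{r+1})\ge(1+1/k)\,vol(S_r)$. On the other hand, $vol(S_r)\le\Delta r^d\,vol(S_0)$ for $r\ge1$. Hence $\Phi(S_r)<0$ for some $r\le Ck\ln k$.

The next piece $S$ is a minimizer of $\Phi$ among the subsets of this ball. It is nonempty, and is found by one minimum cut computation. For $S'\subset S$, the inequality $\Phi(S\setminus S')\ge\Phi(S)$ reads

$$w(S',V\setminus S)\le w(S',S\setminus S')+k^{-1}vol(S').$$

Take $S'=\{i\in S:v_i^2>t\}$ and integrate over $t>0$:

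$$\sum_{i\in S,\ j\in V\setminus S}w_{ij}v_i^2\le\sum_{i,j\in S,\ i<j}w_{ij}|v_i^2-v_j^2|+k^{-1}\sum_{i\in S}a_{ii}v_i^2 .$$

Now use $|v_i^2-v_j^2|\le k(v_i-v_j)^2+(v_i^2+v_j^2)/(2k)$ and sum over the pieces. With $i$ denoting the end of each cut edge that is removed first, we obtain

$$\sum_{\mathcal E_0}w_{ij}v_i^2\le kL[v]+2k^{-1}D[v].$$

The bound (3.2) follows from $v_i^2+v_j^2\le3v_i^2+2(v_i-v_j)^2$. □

The second lemma supplies the ordering inside the pieces. It is proved by an explicit construction in the Appendix.

**LEMMA 3.** *Consider a connected weighted graph with at most $m$ nodes, $m\ge16$, and degrees at most $\Delta$. Suppose that, for some positive numbers $\omega_i$, every edge satisfies*

$$\gamma\min(\omega_i,\omega_j)\le w_{ij}\le\min(\omega_i,\omega_j).$$

*Then the nodes can be ordered so that the forms $L$ and $Q$ of this graph satisfy $L\preceq m\,\psi(m)^C\,Q$.*

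## 4. Perturbed strategies with automatic ordering

As in [13], a parameter fixes the upper eigenvalue bound in advance, and the lower eigenvalues are then compared with those of $D^{-1}A$.

**THEOREM 1.** *Assume (H1), (H2) and $k\ge16$. The MIC(0) factorization produced by Algorithm 1 is positive definite, and*

$$\nu_{\max}\le k^d\,\psi(k)^C,\tag{4.1}$$

$$\nu_p\ge c\,\min(1,\,k^{d+1}\mu_p)\qquad(1\le p\le n).\tag{4.2}$$

**ALGORITHM 1.**

1. *Compute the partition of Lemma 2.*
2. *From each edge of $\mathcal E_0$, select an end with the smaller $\omega_i$. Let $X$ be the set of selected nodes, and $\mathcal E$ the set of all edges with an end in $X$.*
3. *Number the nodes of $X$ first, in any order. Then number each connected component of the remaining graph according to Lemma 3.*
4. *Compute the pivots by (2.2), with $\Lambda D=k^{-d}D_{\mathcal E}$.*

*Proof of Theorem 1.* Each component in step 3 lies within one piece. The successors of its nodes belong to the same component, because $X$ is numbered first. The edges inside the components are exactly those outside $\mathcal E$. Lemma 3, with $m=C(k\ln k)^d$, therefore gives

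$$\sum_{(i,j)\notin\mathcal E}w_{ij}(v_i-v_j)^2\le k^d\psi(k)^C\,Q[v].$$

The edges of $\mathcal E$ contribute at most $2D_{\mathcal E}[v]=2k^d(\Lambda D)[v]$ to $L[v]$. By Lemma 1, $A\preceq k^d\psi(k)^CB$. This proves (4.1) and the positive definiteness of $B$.

If $x\in X$ was selected from the edge $(x,j)$, then $\omega_x\le w_{xj}/\gamma$ by (H2). Consequently,

$$D_{\mathcal E}[v]\le3\Delta\sum_{x\in X}\omega_xv_x^2+2L[v]\le\frac{3\Delta}{\gamma}D_{\mathcal E_0}[v]+2L[v].$$

Together with (3.2) and Lemma 1, this yields

$$B\preceq A+k^{-d}D_{\mathcal E}\preceq C\,(A+k^{-d-1}D).\tag{4.3}$$

The Courant–Fischer theorem now gives (4.2). □

Assumption (H2) can be removed if entries of $A$ may be discarded, as in Vaidya's preconditioners [7].

**THEOREM 2.** *Assume (H1) and $k\ge16$. Algorithm 2 gives a factorization without fill-in that satisfies (4.2) and $\nu_{\max}\le Ck^d(\ln k)^{d+2}$.*

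We use two known results. The *stretch* of an edge in a spanning tree is its weight times the sum of the reciprocal weights along the tree path between its ends. A connected weighted graph with $m$ edges has a spanning tree of total stretch $O(m\ln m\ln\ln m)$ [1]. The form $L$ of the graph is at most the total stretch times the corresponding form of the tree [14, Theorem 2.1].

**ALGORITHM 2.** *Compute the partition of Lemma 2, and choose such a tree in each connected component of each piece. Let $L_T$ be the part of $L$ given by the tree edges. Root the trees, number each node before its parent, and factorize $B=L_T+G+k^{-d}D_{\mathcal E_0}$ exactly.*

*Proof of Theorem 2.* The cited results give $L\preceq Ck^d(\ln k)^{d+2}L_T+2D_{\mathcal E_0}$. Hence $B$ is positive definite and $\nu_{\max}$ is bounded as stated. Each node has at most one later neighbour in the forest, so elimination changes no offdiagonal entry, and $f_{ij}\in\{0,w_{ij}\}$. Finally, $L_T\preceq L$ and (3.2) give (4.3) with $\mathcal E=\mathcal E_0$. □

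Choosing $k=\max(16,\mu^{-1/(d+1)})$ gives the following result.

**COROLLARY 1.** *Algorithm 1 under (H1) and (H2), and Algorithm 2 under (H1) alone, give*

$$\kappa(B^{-1}A)\le\mu^{-\frac d{d+1}-o(1)}\qquad(\mu\to0).$$

*For fixed $d,\Delta,\gamma$, this bound is uniform in the order and the entries of $A$.*

## 5. Lower bounds on the condition number

To cover all perturbation strategies at once, we need an estimate in which $P$ does not appear.

**LEMMA 4.** *Let $B$ be given by (2.1), with at most $M$ nonzero entries in each row of $F$. Let $0\le v\le e$ and $\delta\ge0$ be vectors such that*

$$\Big|\sum_jf_{ij}(v_i-v_j)\Big|\le\sum_jf_{ij}\delta_j\qquad\text{for all }i.\tag{5.1}$$

*Then*

$$\kappa(B^{-1}A)\ge\frac{A[v]}{2A[e]+2M\,D[\delta]} .\tag{5.2}$$

*Proof.* With $s=(P-F)e$, we have $((P-F)v)_i=s_iv_i+\sum_jf_{ij}(v_i-v_j)$. Also, $B[e]=\sum_is_i^2/p_i$ and $\sum_if_{ij}^2/p_i\le b_{jj}$. By (5.1) and the Cauchy–Schwarz inequality,

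$$B[v]\le2B[e]+2M\sum_jb_{jj}\delta_j^2\le\nu_{\min}^{-1}\big(2A[e]+2M\,D[\delta]\big).$$

Combine this with $A[v]\le\nu_{\max}B[v]$. □

**The coefficients.** Both examples below use the cell-centred scheme on the unit cube, with Dirichlet conditions. Cells are identified with points of $\mathbb Z^d$.

For a large integer $k$, we specify a set $Z$ of cells, the *skeleton*, with coefficients $\alpha_i\ge1$. Any two of its cells are joined within $Z$ by a path of length $O(k)$, and $W=\sum_{i\in Z}\alpha_i\ge k^{3/2}$.

Take $h^{-1}=\lceil\sqrt{kW}\,\rceil$. Translate $Z$ so that it contains no boundary cell but is adjacent to one. Give that boundary cell the coefficient $1/k$, and give all remaining cells the coefficient $\eta=1/(kn)$. Then

$$A[e]+\sum_{j\notin Z}a_{jj}\le C/k,\qquad ch^2\le\mu\le Ch^2 .\tag{5.3}$$

The first bound is immediate. The upper bound on $\mu$ follows by testing with a smooth function supported away from $Z$.

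For the lower bound, each cell of $Z$ is joined to the Dirichlet boundary by a path whose reciprocal weights sum to $O(k)$. So is the special boundary cell. At these cells $v_i^2\le CkA[v]$, and together they contribute at most $CkWA[v]$ to $D[v]$. All couplings are at least $\eta$, so the discrete Friedrichs inequality bounds the contribution of the other cells by $Ch^{-2}A[v]$.

**The test vectors.** Given the ordering and $F$, we prescribe values $v_i\in[0,1]$ at certain nodes of $Z$. We then *complete $v$ by averaging*, treating the other nodes from last to first:

- for $i\in Z$, $v_i$ is the mean of the $v_j$, $j\in Z$, with weights $f_{ij}$;
- for $i\notin Z$, $v_i$ is the mean of all the $v_j$, with weights $f_{ij}$;
- if the relevant weights all vanish, $v_i=0$.

We take $\delta_j=1$ outside $Z$, and $\delta_j=0$ on $Z$ unless otherwise specified. Then (5.1) holds at every node treated by averaging. At a prescribed node $i$, it suffices that

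$$|v_i-v_j|\le\delta_j\quad\text{for each successor }j\in Z\text{ of }i.\tag{5.4}$$

In both examples, the nonzero values of $\delta$ on $Z$ are $O(1/k)$ and occur at $O(k)$ cells of coefficient 1. Once (5.4) is verified, (5.2) and (5.3) therefore give

$$\kappa(B^{-1}A)\ge c\,k\,A[v].\tag{5.5}$$

## 6. Examples

### Problem 1: two trees joined at their leaves

**THEOREM 3.** *Let $d\ge2$. For arbitrarily small $h$, there is a positive coefficient whose cell-centred Dirichlet matrix has $ch^2\le\mu\le Ch^2$ and for which every factorization without fill-in, in every ordering, satisfies*

$$\kappa(B^{-1}A)\ge c\,\frac{\mu^{-d/(d+1)}}{\ln(1/\mu)} .$$

These matrices satisfy (H1) and (H2). The exponent in Corollary 1 is thus optimal in both of its settings.

*Proof.* **The skeleton.** Let $k=2^s$ and $T=s(d-1)$. List the vectors $2^ae_l\in\mathbb Z^{d-1}$, where $1\le a\le s$ and the $e_l$ are the coordinate vectors, as $b_1,\dots,b_T$ by nonincreasing length. For $\varepsilon\in\{0,1\}^T$, put $y_t=\sum_{l\le t}\varepsilon_lb_l$.

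Define a lattice path $\Gamma_\varepsilon$ as follows. It starts at $o=(0,0)\in\mathbb Z\times\mathbb Z^{d-1}$ and advances along the first axis. On reaching the plane $x_1=3t$, $1\le t\le T$, it moves in a straight line from $(3t,y_{t-1})$ to $(3t,y_t)$, and then resumes its advance. From the plane $x_1=3T+k+3$ onwards it follows its own mirror image, ending at the image $o'$ of $o$.

Let $Z$ be the union of these $2^T=k^{d-1}$ paths. Distinct parallel segments are at distance at least 2, so each half of $Z$ induces a tree. The *forks* of the first tree are the nodes $(3t,y_{t-1})$. The *straight child* of such a fork is $(3t+1,y_{t-1})$. The same terms apply to the mirror images.

Let $\alpha_i$ be the number of paths through $i$, multiplied by $8T$ at forks and straight children. Each path has length of order $k$, and $T^2=O(k)$. Thus $W$ has order $k^d$, and $\mu$ has order $k^{-d-1}$. By (3.1):

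- the weight of an edge is at least the number of paths through it;
- at a fork, the edge to the straight child is at least $4T$ times as heavy as the edge to the other child.

**The test vector.** Fix an ordering and a factorization without fill-in. Starting at $o$, follow successors in $Z$, choosing the straight child whenever there is a choice. Stop on reaching the plane $x_1=3T+k+2$, or earlier at a node with no successor in $Z$. This path is increasing, so it always moves away from $o$. Call its end $z$, and define $z'$ in the same way from $o'$. By the symmetry of $Z$, we may assume that $z$ precedes $z'$.

If the path reaches the plane, prescribe the values $1,1-1/k,\dots,0$ on its last $k+1$ nodes, and set $\delta=1/k$ there. These nodes have coefficient 1, and we call them the *ramp*. Otherwise, prescribe only $v_z=1$. Complete $v$ by averaging. Then $v$ vanishes at all nodes after $z$, and (5.4) holds in both cases.

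Consider the random walk on $Z$ that moves to a successor with probability proportional to $f_{ij}$. Started at $o$, it follows the chosen path to its end with probability at least $1-T/(4T)=3/4$. The same holds from $o'$. Since $0\le v\le e$ and $v_{z'}=0$,

$$v_o\ge3/4,\qquad v_{o'}\le1/4 .\tag{6.1}$$

**Its energy.** At most one $\Gamma_\varepsilon$ meets the ramp. Take any other path, and split it at its forks and, if present, at $z$. This gives at most $2T+2$ portions. We claim that $v$ changes across at most four edges of each portion $i_0,\dots,i_g$.

Let $i_1,\dots,i_a$ be the maximal initial run, possibly empty, of interior nodes $i_l$ whose only successor in $Z$ is $i_{l-1}$. Define the final run $i_b,\dots,i_{g-1}$ symmetrically. Then $v$ is constant on $i_0,\dots,i_a$ and on $i_b,\dots,i_g$.

If the walk can go from $i_l$ to $i_0$ within the portion, then $i_1,\dots,i_{l-1}$ belong to the initial run, so $l\le a+1$. Similarly, it can reach $i_g$ only if $l\ge b-1$. From any other node it stops inside the portion, at a node where $v=0$. Hence $v_{i_l}=0$ for $a+2\le l\le b-2$, which proves the claim.

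By (6.1) and the Cauchy–Schwarz inequality, the squared differences of $v$ along $\Gamma_\varepsilon$ sum to at least $1/(32(T+1))$. Summing over the paths gives

$$A[v]\ge\frac{k^{d-1}-1}{32(T+1)} .$$

By (5.5), $\kappa\ge ck^d/\ln k$. □

The theorem rules out any condition on the ordering that would imply (1.2). We make this explicit for condition (4.17) of [13], with $\beta=0$ and a free test vector.

**COROLLARY 2.** *Let $A$ be a matrix of Theorem 3, with $h$ small enough. In any ordering, write $A=D-E-F$, where $F=E^t$ is strictly upper triangular. Then no vector $x>0$ satisfies both $Ax\ge0$ and $(E-F)x\le Ax$.*

*Proof.* Suppose that such a vector exists, and define the diagonal matrix $P_0$ by $P_0x=(D-E)x$. Then $P_0\ge D/2$ and $(P_0-F)x=Ax$. The associated matrix $B_0$ of the form (2.1) satisfies $B_0x\le Ax$. Since $A-B_0$ has nonpositive offdiagonal entries, $B_0\preceq A$.

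Let $\epsilon=\sqrt\mu\le1$, and let $B$ correspond to $P=P_0+\epsilon D$. Then $B\preceq2B_0+4\epsilon^2D\preceq6A$. The identity used in [13, Theorem 2] gives

$$B-\epsilon A=((1-\epsilon)P-E)P^{-1}((1-\epsilon)P-F)+\epsilon\,((2-\epsilon)P-D)\succeq0,$$

because $(2-\epsilon)(\frac12+\epsilon)\ge1$. Thus $\kappa\le6\mu^{-1/2}$, contrary to Theorem 3. □

### Problem 2: two plates joined by fibres

The entries of $F$ may now take arbitrary nonnegative values. The obstruction is that the last node of a plate can reach only a few fibres. A related obstruction is known for loop-free network routing [8].

**THEOREM 4.** *Let $d\in\{2,3\}$ and fix an integer $R\ge1$. For arbitrarily small $h$, there is a positive coefficient whose cell-centred Dirichlet matrix has $ch^2\le\mu\le Ch^2$ and for which every factorization (2.1) of range $R$ with $F\ge0$, in every ordering, satisfies*

$$\kappa\ge c\,\mu^{-3/5}\quad(d=2),\qquad\kappa\ge c\,\frac{\mu^{-2/3}}{\ln(1/\mu)}\quad(d=3).$$

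*Proof.* **The skeleton.** Let $k=q^2$. The two *plates* consist of the cells $(x_1,y)$ with $x_1=0$ or $x_1=k+2R$, and $y\in[0,(R+1)(q-1)]^{d-1}$. Their coefficient is $k$. At each such $y$ whose coordinates are multiples of $R+1$, the cells with $0<x_1<k+2R$ form a *fibre* of coefficient 1. There are $J=q^{d-1}$ fibres. Thus $W$ has order $Jk$, and $1/\mu$ has order $Jk^2=q^{d+3}$.

**The test vector.** Let $z$ and $z'$ be the last numbered nodes of the first and second plates. By symmetry, assume that $z$ precedes $z'$. Call a fibre *near* if its foot $(0,y)$ is within distance $R$ of $z$. At most $2^{d-1}$ fibres are near.

Prescribe $v_z=1$, and prescribe $v$ at all later nodes of $Z$ as follows. On near fibres, $v$ equals 1 for $x_1\le R$, equals 0 for $x_1\ge k+R$, and is linear in between. Elsewhere it is 0. Set $\delta=R/k$ on the near fibres, and complete $v$ by averaging.

Distinct fibres are out of range of each other, and $z$ is the only prescribed node of the first plate. Two prescribed nodes within range can therefore have different values only if they lie on the same near fibre. Hence (5.4) holds.

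**Its energy.** We have $v_z=1$ and $v_{z'}=0$. Suppose first that $v<3/4$ somewhere on the first plate, or that $v>1/4$ somewhere on the second. Then $A[v]\ge k/(16\varrho)$, where $\varrho$ is the largest effective resistance between two nodes of a plate with unit weights. For $d=2$ the plate is a path, and $\varrho=O(q)$. For $d=3$ it is a square grid, for which the classical estimate is $\varrho=O(\ln q)$.

Otherwise, take a fibre that is not near, together with its two feet on the plates. If none of these nodes has a value in $(1/4,3/4)$, two consecutive values differ by at least $1/2$.

If some node does have such a value, let $i$ be the last numbered one. Its value is a mean of values at later nodes of this fibre or of the plates, all within distance $R$. None of those values lies in $(1/4,3/4)$, so one is at most $1/4$ and another is at least $3/4$. If either belongs to a plate, the foot of the fibre on that plate satisfies the same inequality and is also within distance $R$ of $i$.

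In both cases, $v$ changes by at least $1/2$ over at most $2R$ edges along the fibre. The fibre thus contributes at least $1/(8R)$ to $A[v]$.

We conclude that $A[v]\ge c\min(J,k/\varrho)$. By (5.5), $\kappa\ge cq^3$ for $d=2$, and $\kappa\ge cq^4/\ln q$ for $d=3$. □

### Scope of the results

The lower bounds concern condition numbers, not iteration counts, and the contrast in the examples grows as a power of $1/h$. The upper bounds are constructive but asymptotic, and no claim of practical efficiency is made. We have not determined whether (H2) can be removed from Theorem 1 while keeping every entry of $A$, nor the exact exponent when fill-in of bounded range is allowed.

## Appendix. Proof of Lemma 3

The grouping by weight classes in Step 1 is adapted from Alon, Karp, Peleg and West [2]. Since MIC(0) retains every edge, their edge cuts are replaced by node separators. Steps 2 and 3 then control the couplings that a spanning tree would discard.

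Set

$$\rho=\psi(m),\qquad q=\lfloor\ln m/\ln\rho\rfloor+1,\qquad r=\lceil q(1+2\rho\ln m)\rceil,$$

$$N=\Delta(2r+1),\qquad\theta=\max(2N+2,\ 36\Delta^2/\gamma^2).$$

Scale the weights so that $\max_i\omega_i=1$. The *class* of $i$ is the integer $c(i)\ge1$ with $\theta^{-c(i)}<\omega_i\le\theta^{1-c(i)}$. Let $m_c$ be the number of nodes of class $c$.

### Step 1: nested clusters

We construct sets $\emptyset=V_0\subset V_1\subset\cdots$, where $V_t$ contains only nodes of class at most $t$. The connected components of the graph induced on $V_t$ are the *$t$-clusters*.

Let $Y_t$ be the set of nodes of class at most $t$ outside $V_{t-1}$. We maintain the property that $Y_t$ contains at most $m_c\rho^{c-t}$ nodes of each class $c\le t$. Since $\rho^q>m$, at most $q$ classes occur in $Y_t$.

Form an auxiliary graph on $Y_t$ by joining two nodes if they are adjacent, or if both are adjacent to the same $(t-1)$-cluster. Grow a ball about any node of this graph. Stop when, for every class, the next layer contains at most $1/\rho$ times as many nodes of that class as the ball. A class can prevent stopping at most $1+\ln m/\ln(1+1/\rho)\le1+2\rho\ln m$ times, so the radius is at most $r$.

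Delete the ball and its next layer from the auxiliary graph, and repeat until nothing remains. Let $V_t$ be the union of $V_{t-1}$ and the balls. At most a fraction $1/\rho$ of each class in $Y_t$ is left outside $V_t$, which maintains the property.

Different balls are not adjacent in the auxiliary graph. Each $t$-cluster is therefore either a $(t-1)$-cluster, or one ball together with the $(t-1)$-clusters adjacent to it. If $t(i)$ is the first $t$ with $i\in V_t$, then

$$\#\{i:\ t(i)-c(i)\ge a\}\le m\rho^{-a}\qquad(a=0,1,\dots).\tag{A.1}$$

In particular, $t(i)-c(i)<q$, and for large $t$ the whole graph is one cluster.

### Step 2: the ordering

We write the nodes in a list and number them in the reverse order. The successors of a node are thus its neighbours listed before it. A node *touches* a cluster if it belongs to it or is adjacent to it.

The list is built by recursive *calls* $(K,t,z)$. Here $K$ is a $t$-cluster, and the *root* $z$ is an already listed node that touches $K$ and has $c(z)\le t+2$. The call lists the nodes of $K\setminus\{z\}$. To begin, list any node and make it the root of a call on the whole graph.

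Within a call, a listed node $y$ *opens* a $(t-1)$-cluster $K'\subset K$ that it touches as follows.

- If $c(y)\le t+1$, execute the call $(K',t-1,y)$.
- Otherwise, list one neighbour $z'\in K'$ of $y$, and execute $(K',t-1,z')$. We then say that $y$ is *bypassed*. This will occur only when $y=z$ and $c(z)=t+2$.

Put $Y=(K\setminus V_{t-1})\cup\{z\}$. The *links* of the call are the $(t-1)$-clusters in $K$ and the edges with both ends in $Y$. An edge is touched by its ends.

First, $z$ *claims* all the links it touches and opens the clusters among them. The call then proceeds in rounds. In each round, choose a maximal set of unlisted nodes of $Y$ such that each touches a claimed link and no two touch the same unclaimed link. Each chosen node in turn is listed, claims its unclaimed links, and opens the clusters among them.

A node of $Y\setminus\{z\}$ touches at most $\Delta$ links. Once it touches a claimed link, every round in which it is not chosen claims another of its links. It is therefore chosen within $\Delta$ rounds. Every node of $Y$ is joined to $z$ by a chain of at most $2r+1$ links, so the call lists all of $K\setminus\{z\}$ in at most $N$ rounds.

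Each call $(K,t,z)$ has the following three properties.

**(a)** *Every node of $K\setminus\{z\}$ has a successor in $K\cup\{z\}$.*

A node of $Y\setminus\{z\}$ has one through its claimed link. A node $z'$ has the successor $z$. For the other nodes, use induction on $t$. In particular, $1/\sigma_i\le\theta^{t+2}/\gamma$ on $K\setminus\{z\}$.

**(b)** *Let $y\notin K\cup\{z\}$ be a successor of a node of $K\setminus\{z\}$. Then $y$ is the root of an enclosing call $(K^*,t+a,y)$, where $a\ge1$ and $c(y)=t+a+2$. Moreover, $K\cup\{z\}$ lies in a $(t+a-1)$-cluster contained in $K^*$.*

Indeed, a subcluster $K'$ is opened by the first listed node of $Y$ that touches it. This node either becomes its root or is bypassed. Other subclusters are not adjacent to $K'$. Any other listed neighbour of $K'$ therefore lies outside the parent cluster, differs from the parent root, and was listed before the parent call began.

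By induction from the initial call, $y$ was bypassed in opening $K$ or one of the clusters containing it. After that bypass, all nested calls have their roots inside the cluster just opened. This proves (b). Note that there is at most one such $y$ for each $a$.

**(c)** *Along any increasing path in $K\setminus\{z\}$, one has $\sum1/\sigma_i\le R_t:=2\theta^{t+3}/\gamma$.*

Two consecutive nodes of $Y$ on the path are joined through a link. They cannot have been chosen in the same round. If they had been, that link would have been claimed before the round. For an edge, this is impossible because neither end was yet listed. For a cluster, all its nodes would have been listed before both, so the path could not pass from the cluster to the second node.

The path thus has at most $N$ nodes in $Y$. The rest consists of at most $N+1$ subpaths, each within one $(t-1)$-cluster and containing at most one node $z'$. By (a) and induction on $t$, the sum is at most

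$$(N+1)\big(R_{t-1}+2\theta^{t+2}/\gamma\big)\le R_t .$$

### Step 3: the estimate

Fix $v$ with $Q[v]\le1$, and define

$$S=\max_{\text{calls }(K,t,z)}\ \max_{i\in K}\ \theta^{-t/2}\,|v_i-v_z| .$$

Given a call and $i\in K\setminus\{z\}$, start a random walk at $i$. From a node $j$, it moves to a successor $l$ with probability $w_{jl}/\sigma_j$. It stops on leaving $K\setminus\{z\}$, which happens after finitely many steps by (a).

The value $v_i$ equals the expected terminal value of $v$, plus the expected sum of $v_j-\bar v_j$ over the nonterminal nodes visited. By (c) and the Cauchy–Schwarz inequality, this sum is at most $\sqrt{R_t}$ in absolute value.

The walk ends either at $z$ or at one of the nodes $y$ in (b). For such a node, $z\in K^*$ gives

$$|v_y-v_z|\le S\,\theta^{(t+a)/2}.$$

Every edge at $y$ has weight at most $\theta^{-t-a-1}$. All classes in $K\cup\{z\}$ are at most $t+\min(2,a-1)$, so (a) gives $\sigma_j\ge\gamma\,\theta^{-t-\min(2,a-1)}$ on $K\setminus\{z\}$. The walk visits each of the at most $\Delta$ neighbours of $y$ at most once. It therefore ends at $y$ with probability at most

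$$(\Delta/\gamma)\,\theta^{\min(2,a-1)-a-1}.$$

Since $\min(2,a-1)-1-a/2=-(1+|a-3|)/2$, these estimates give

$$\theta^{-t/2}|v_i-v_z|\le\sqrt{2\theta^3/\gamma}+S\,\frac\Delta\gamma\sum_{a\ge1}\theta^{-(1+|a-3|)/2}.$$

The series is at most $3\theta^{-1/2}\le\gamma/(2\Delta)$. Hence $S\le\sqrt{2\theta^3/\gamma}+S/2$, that is, $S^2\le8\theta^3/\gamma$.

Finally, consider an edge $(i,j)$ with $t(i)\ge t(j)$. Its ends lie in the same $t(i)$-cluster, so

$$w_{ij}(v_i-v_j)^2\le4S^2\,\theta^{\,t(i)-c(i)+1}.$$

Summing over the edges and using (A.1), we obtain

$$L[v]\le32\,\Delta\gamma^{-1}\theta^4\,m\sum_{a=0}^{q-1}(\theta/\rho)^a .$$

Here $\rho\le\theta\le C\rho\ln^2m$ and $q\le1+\sqrt{\ln m/\ln\ln m}$. The right-hand side is therefore at most $m\,\psi(m)^C$, and the lemma follows by homogeneity. □
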